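# The Information Ratio Characterizes Replicable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic regret bounds rest on an inequality between the regret of one period and the information that the period reveals about a learning target. We determine which online decision problems can be solved this way when any target is allowed and the inequality must hold at every belief. Up to polynomial factors, they are exactly the problems that admit a *replicable* algorithm, one that repeats its actions when rerun on fresh data. The equivalence places no restriction on the model class, is independent of the number of actions, and is polylogarithmic in the number of outcomes. For Bernoulli bandits we prove a sharp form: the best information-theoretic bound is at most the square of the optimal learning time, up to logarithms, and the square is necessary. The equivalence also gives replicable algorithms for low-rank MDPs with unknown features. For general MDPs, every target can lose a factor exponential in the horizon.

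## 1 Introduction

An agent in an unknown environment must pay, in lost reward, for what it learns. The information ratio of Russo and Van Roy [22] turns this into a method of proof. One shows that large regret in a period implies large information gain about some quantity. Only so much can be learned about that quantity, so cumulative regret is small.

The quantity, now called the learning target, is the analyst's choice. Russo and Van Roy use the optimal action. Lu and Van Roy [20] use the environment, which lets them treat MDPs. Later work uses satisficing actions, quantized models and other statistics [1, 5, 12, 21, 24]. Lu and Van Roy end by asking whether a general information-theoretic framework for online decision problems is plausible. We study a precise form of their question: if a problem can be learned quickly, is there a target that proves it?

We show that the answer is governed by replicability. An algorithm is replicable if two runs with the same random seed and independent outcomes usually take the same actions. Theorem 3 states that the best learning time provable with any target, and the best learning time of a replicable algorithm, are each bounded by a polynomial in the other and in the length of an outcome. We then examine three settings.

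- **Bandits.** With Bernoulli outcomes the method always works. At fixed accuracy, some target proves a learning time at most quadratic in the optimal one, up to logarithms. The exponent two is optimal.
- **Low-rank MDPs.** An information ratio bound converts into a replicable algorithm with polynomial sample complexity, even when the features are unknown.
- **General MDPs.** There is a problem with total regret at most one for which every target gives a bound exponential in the horizon. In a variant, information-directed sampling itself fails for every target.

The closest work on the scope of the method concerns the decision-estimation coefficient [9], whose upper and lower bounds differ by a model estimation term. Its convexified version governs adversarial problems and is closely tied to the information ratio [10]. Chen et al. [3] close the gap up to polynomial factors for convex model classes, and characterize general bandit classes up to an exponential gap. Xu [28] studies upper and lower bounds indexed by a chosen target. We optimize over all targets and need no convexity.

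A second line of work studies replicability, introduced in [16]. We use the definition for bandits from [8]. Replicable algorithms are known for tabular MDPs [6, 15, 17] and linear MDPs [7]. For i.i.d. data, replicability is closely related to privacy and other notions of stability [2]. To our knowledge, no connection with the information ratio was known.

## 2 Problem formulation

Let $\mathcal A$ be a finite set of actions and $\mathcal Y$ a set of $m\ge2$ outcomes. An environment $\theta$ specifies a distribution $P_{\theta,a}$ on $\mathcal Y$ for each action. It is drawn from a prior on a Borel set $\Theta$ of environments. In period $\ell$ the agent picks $A_\ell$ and observes a fresh draw from $P_{\theta,A_\ell}$. A known function $r:\mathcal Y\to[0,1]$ gives rewards, with mean $\bar r_\theta(a)$. Write

$$\Delta_\theta(a)=\max_b\bar r_\theta(b)-\bar r_\theta(a),\qquad \bar\Delta_\theta(a_{1:L})=\frac1L\sum_{\ell=1}^L\Delta_\theta(a_\ell).$$

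The Bayesian regret over $L$ periods is $L\,\mathbb E[\bar\Delta_\theta(A_{1:L})]$.

An algorithm consists of a random seed and a deterministic rule that maps the seed and past outcomes to the next action. Run it twice for $L$ periods, with the same $\theta$, the same seed and conditionally independent outcomes. It is **$\rho$-replicable** if the two action sequences coincide with probability at least $1-\rho$.

The **learning time** $T(\epsilon)$ is the smallest $L$ for which some algorithm has $\mathbb E[\bar\Delta_\theta(A_{1:L})]\le\epsilon$. The **replicable learning time** $T_{\rm rep}(\epsilon)$ is defined in the same way, over $\epsilon$-replicable algorithms. Throughout, $\epsilon\in(0,1/5]$.

For an episodic MDP, a period is an episode, an action is a policy and an outcome is a trajectory. Then $\log m$ is proportional to the length of a trajectory in bits.

## 3 Preliminaries

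### 3.1 Basic quantities in information theory

We write $H$, $I$, $D$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance. Logarithms are natural. We use the chain rule, data processing, and Pinsker's inequality $D\ge2\,\mathrm{TV}^2$ [4]. For independent $X_1,\dots,X_n$ and any $W$, the chain rule gives

$$\sum_i I(W;X_i)\le I(W;X_{1:n}).\tag{1}$$

### 3.2 Notation under beliefs

A **target** $\chi$ is specified by its conditional distribution given $\theta$. Given $\theta$, it is independent of all outcomes and seeds. A **belief** is any distribution $\nu$ on $\Theta$.

A subscript $\nu$ means that $\theta\sim\nu$, and that $\chi$ and $Y_a\sim P_{\theta,a}$ are then drawn independently. Quantities without a subscript refer to the prior. We set

$$\Delta_\nu(a)=\mathbb E_\nu[\Delta_\theta(a)],\qquad \iota_\nu=\max_a I_\nu(\chi;Y_a).$$

For an independent action $A\sim p$, we have $I_\nu(\chi;A,Y_A)=\sum_ap(a)I_\nu(\chi;Y_a)$.

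### 3.3 Algorithms

Information-directed sampling [23] chooses the action distribution that minimizes squared expected regret divided by information gain, under the current posterior. We break ties in favor of lower regret.

Our replicable algorithm uses correlated sampling [13, 18] in the following standard form.

**Lemma 1.** *Let $(E_z)$ be independent standard exponential variables indexed by a finite set. For a positive distribution $Q$, let $\sigma(Q)=\arg\min_zE_z/Q(z)$. Then $\sigma(Q)\sim Q$, and $\mathbb P(\sigma(Q)\ne\sigma(Q'))\le2\,\mathrm{TV}(Q,Q')$.*

## 4 Information-theoretic certificates

We take the per-period inequality of [20] and allow an arbitrary target.

**Definition 1.** A *certificate* with tolerance $\epsilon$ consists of a target $\chi$, a number $\Gamma\ge1$ and a slack function $\eta:\Theta\to[0,\infty)$ with $\mathbb E[\eta(\theta)]\le\epsilon$. For every belief $\nu$ there must be an action distribution $p_\nu$ such that, with $A\sim p_\nu$,

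$$\mathbb E_\nu[\Delta_\theta(A)]\le\Gamma\sqrt{I_\nu(\chi;A,Y_A)}+\mathbb E_\nu[\eta(\theta)].\tag{2}$$

The *cost* of the certificate is $\Gamma^2(1+I(\chi;\theta))$.

The additive one prevents an enormous $\Gamma$ from being offset by a vanishing amount of information. It changes the cost by only a constant factor if the target carries at least one bit.

The bounds of [22] give certificates whose target is the optimal action. If (2) holds with target $\theta$, we may quantize. Partition $\Theta$ into cells within which all outcome distributions are within relative entropy $\epsilon^2/\Gamma^2$ of those of a common environment. Using the cell as the target adds at most $\epsilon$ to the slack.

Requiring (2) at every belief makes it a property of the problem and the target. The definition does not cover analyses that hold only along one algorithm's run or only for special posteriors, such as the conjugate ones in [20]. Our lower bounds in Section 5, however, use (2) only at ordinary posteriors.

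**Proposition 2.** *Given a certificate with tolerance $\epsilon$, playing $p_\nu$ at the current posterior $\nu$ has Bayesian regret at most $\Gamma\sqrt{L\,I(\chi;\theta)}+\epsilon L$.*

This is the usual chain rule argument [20, 22]. All proofs are in the appendix.

Define the **certified learning time** $T_{\rm info}(\epsilon)$ as the infimum of $\text{cost}/\epsilon^2$ over certificates with tolerance $\epsilon$. Proposition 2 gives

$$T(2\epsilon)\le T_{\rm info}(\epsilon)+1.\tag{3}$$

Our main result identifies what $T_{\rm info}$ measures.

**Theorem 3.** *For every online decision problem,*

$$T_{\rm info}(5\epsilon)\le\frac{T_{\rm rep}(\epsilon)^2\log m}{\epsilon^3},\qquad T_{\rm rep}(3\epsilon)=O\!\left(\frac{T_{\rm info}(\epsilon)^5\log^2\!\big(m\,T_{\rm info}(\epsilon)\big)}{\epsilon^2}\right),$$

*where the implied constant is universal.*

The first bound follows from Lemma 5 below. The second follows from Lemma 7 with $\rho=\epsilon$.

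To build a certificate, it is enough to find a good action and an informative action separately.

**Lemma 4.** *Suppose that $\Gamma_0\ge1$ and $\min_a\Delta_\nu(a)\le\Gamma_0\sqrt{\iota_\nu}+\mathbb E_\nu[\eta(\theta)]$ for every belief. Then $(\chi,\ \Gamma_0/\sqrt\epsilon,\ \eta+\epsilon)$ satisfies (2).*

A replicable algorithm with a good fixed seed has a typical action sequence in most environments. We take as the target this sequence together with an independent set of outcomes for it. Including the outcomes makes a single new observation informative, even when the algorithm needs many observations before it can decide anything.

**Lemma 5.** *If an $\epsilon$-replicable algorithm has average regret at most $\epsilon$ over $L$ periods, then there is a certificate with tolerance $5\epsilon$, $\Gamma^2=2L/\epsilon$ and $H(\chi)\le2L\log m$.*

The converse is less direct, because posteriors differ from run to run. Estimating and rounding a whole outcome distribution would take a number of samples polynomial in $m$. Instead we use the information bottleneck [26] to find a stable statistic that is almost as informative as an observation, for every target of bounded information at once.

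**Lemma 6.** *Fix a belief $\nu$, an action $a$ and $\lambda\ge1$. There is a map $P\mapsto G(\cdot\mid P)$, from distributions on $\mathcal Y$ to positive distributions on a finite set, with two properties.*

*(i) If $Z\sim G(\cdot\mid P_{\theta,a})$ given $\theta$, then every target satisfies*

$$I_\nu(\chi;Y_a)\le I_\nu(\chi;Z)+\frac{I_\nu(\chi;\theta)+2}{\lambda}.$$

*(ii) If $\hat P$ is the empirical distribution of $N$ independent draws from any $P$, then*

$$\mathbb E\,\mathrm{TV}\big(G(\cdot\mid P),G(\cdot\mid\hat P)\big)\le\frac{\lambda\log(2\lambda m)}{4\sqrt N}.$$

The proof of (i) uses a minimization argument like that in the entropy proof of the regularity lemma [25]. The map $G$ is a Gibbs distribution. Combining such distributions with correlated sampling is an idea from private and replicable learning [2, 11].

The resulting agent conditions only on these statistics and discards the raw outcomes.

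> **Algorithm 1: Replicable learning from a certificate**
>
> **Input:** prior $\nu_1$, a certificate, integers $J$ and $N$.
>
> For $j=1,\dots,J$:
> 1. **Sample:** draw $A_j\sim p_{\nu_j}$ using the seed.
> 2. **Act:** play $A_j$ for $N$ periods, and let $\hat P_j$ be the empirical outcome distribution.
> 3. **Compress:** take $G_j$ from Lemma 6 with $(\nu_j,A_j)$ and $\lambda=J$. Set $Z_j=\sigma_j(G_j(\cdot\mid\hat P_j))$, where $\sigma_j$ is a fresh copy of $\sigma$ from the seed.
> 4. **Update:** $\nu_{j+1}(d\theta)\propto G_j(Z_j\mid P_{\theta,A_j})\,\nu_j(d\theta)$.

**Lemma 7.** *Given a certificate with tolerance $\epsilon$ and cost at most $K$, and $\rho\in(0,1)$, let*

$$J=\lceil2K/\epsilon^2\rceil,\qquad N=\lceil J^4\log^2(2Jm)/\rho^2\rceil.$$

*Over $JN$ periods, Algorithm 1 has average Bayesian regret at most $2\epsilon+\rho$. It is $\rho$-replicable in every fixed environment.*

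A minimax argument removes the prior.

**Corollary 8.** *Suppose every prior on $\Theta$ has a certificate with tolerance $\epsilon$ and cost at most $K$. Then a single algorithm, run for $JN$ periods, is $\rho$-replicable and has average regret at most $2\epsilon+\rho$ in every $\theta\in\Theta$.*

Conversely, guarantees that hold in every environment hold under every prior. So Theorem 3 also characterizes worst-case replicable learning.

## 5 Examples

We now consider bandits, low-rank MDPs and general MDPs. The first and third examples compare $T_{\rm info}$ with the unrestricted learning time $T$. The second uses the equivalence to obtain an algorithm.

### 5.1 Bandits

When there are few outcomes, any algorithm can be made replicable at polynomial cost by comparing outcome probabilities with shared random thresholds [16]. Theorem 3 then bounds $T_{\rm info}$ by a polynomial in $T$. A more economical target gives the right exponent.

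**Theorem 9.** *For every online decision problem,*

$$T_{\rm info}(4\epsilon)=O\!\left(\frac{m^2\,T(\epsilon)^2}{\epsilon^5}\log^3\frac{m\,T(\epsilon)}\epsilon\right).$$

The target is a short hash of one step of a simulated run. The step is chosen with probability inversely proportional to the margin of its threshold comparison.

With (3), the theorem characterizes the learning time of every Bernoulli bandit up to a square and logarithms, at fixed accuracy. The number of arms and the dependence among them are arbitrary. Taking the supremum over priors gives the same characterization for the minimax learning time of any class.

**Theorem 10.** *For every large $n$, there is a Bernoulli bandit with $T(\epsilon)=O(\epsilon^{-1}n\log(n/\epsilon))$ in which every certificate with tolerance $1/32$ has cost $\Omega(n^2/\log n)$.*

The instance builds on the $n$-coin problem of [14, 16]. The proof uses a volume argument like those for list replicability [27].

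### 5.2 Low-rank MDPs

Let $\Theta$ be a finite class of MDPs with finite state set $\mathcal S$, control set $\mathcal U$ and horizon $\tau$. They share an initial state and a reward function, and total reward lies in $[0,1]$. Assume that at each step the transition matrix, with rows indexed by $\mathcal S\times\mathcal U$, has rank at most $d$. The factorization may differ between models, so the agent does not know the features.

**Proposition 11.** *Every prior on $\Theta$ has a certificate with target $\theta$, tolerance $\epsilon$ and cost at most $8d\tau^2|\mathcal U|^2(1+\log|\Theta|)/\epsilon$.*

The proof is a standard decoupling argument [9, 22]. By Corollary 8, there is a $\rho$-replicable algorithm with average regret at most $2\epsilon+\rho$ in every model after

$$\mathrm{poly}\big(d,\tau,|\mathcal U|,\log|\Theta|,\log|\mathcal S|,1/\epsilon,1/\rho\big)$$

episodes. It replicates its entire sequence of policies, including the exploratory ones. We know of no earlier replicability guarantee with unknown features.

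### 5.3 General MDPs

Theorem 3 indicates where the method should fail: in problems with many solutions, none of which can be found reproducibly.

Let $F:\{0,1\}^k\to\{0,1\}^k$ be a uniformly random function. The action *ask* pays nothing and reveals $(X,F(X))$ for a uniform $X$. The action *answer* $(x,y)$ pays one if $y=F(x)$ and zero otherwise.

This is an MDP with horizon $2k+2$ and two controls per state. The first control selects asking or answering. The next $2k$ states record either the revealed bits or the agent's bits, and the last step pays the reward.

**Proposition 12.** *In this MDP, some algorithm has total regret at most one over any number of episodes. Every certificate with tolerance $1/4$ has cost at least $2^k/(16(k+1))$.*

Thus the polynomial dependence on $m$ in Theorem 9 cannot be avoided.

An analysis that counts only the information collected by one particular algorithm, as suggested in [20], escapes this example. A variant limits the algorithms themselves. Add an action *lottery* that pays $1/2$ and, with probability $2^{-k}$, reveals all of $F$.

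Call an algorithm *myopic* if it never plays an action when another has strictly smaller expected regret and at least as much information gain. Its target may be chosen anew in each period. Information-directed sampling is myopic. So is any rule that maximizes posterior mean reward plus a nondecreasing function of information gain, including the upper confidence rule of [20, Section 4].

**Proposition 13.** *With the lottery added, every myopic algorithm has Bayesian regret at least $L/3$ for all $L\le2^{k-3}$. The optimal regret is still at most one.*

## 6 Conclusion

One-period information inequalities that hold at every belief provide a general framework for exactly the problems that can be learned replicably, up to polynomial factors. For Bernoulli bandits this is no restriction, and the worst loss is quadratic. For reinforcement learning it can cost an exponential factor.

These results concern sample complexity, and the constructions need not be computationally efficient. We have not shown that the exponent five in Theorem 3 is optimal. It would also be useful to know which of the more general potentials in [19] overcome the example of Section 5.3 while remaining easy to analyze.

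## A Proofs for Sections 3 and 4

**Proof of Lemma 1.** The variable $E_z/Q(z)$ is exponential with rate $Q(z)$, which gives the first claim. Both minimizers equal $z$ with probability

$$\Big(\sum_{z'}\max\Big\{\frac{Q(z')}{Q(z)},\frac{Q'(z')}{Q'(z)}\Big\}\Big)^{-1}\ge\frac{\min\{Q(z),Q'(z)\}}{1+\mathrm{TV}(Q,Q')}.$$

The sum over $z$ is at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎

**Proof of Proposition 2.** Apply (2) at each posterior and take expectations. Each slack term has mean at most $\epsilon$. By the chain rule and data processing, the expected information gains sum to at most $I(\chi;\theta)$. The Jensen and Cauchy–Schwarz inequalities finish the proof. ∎

**Proof of Lemma 4.** Play an action attaining $\iota_\nu$ with probability $\epsilon$, and otherwise an action minimizing $\Delta_\nu$. The regret is at most $\min_a\Delta_\nu(a)+\epsilon$. The information gain is at least $\epsilon\,\iota_\nu$. ∎

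**Proof of Lemma 5.**

*The target.* For a fixed seed and environment, let $R(\theta)$ be the expected average regret. Let $\alpha=\alpha(\theta)\in\mathcal A^L$ be the most likely action sequence, with ties broken in a fixed order, and let $1-\rho(\theta)$ be its probability. Two runs agree with probability at most $1-\rho(\theta)$. We can therefore fix a seed for which $\mathbb E[R(\theta)+3\rho(\theta)]\le4\epsilon$. Note that

$$\bar\Delta_\theta(\alpha)\le R(\theta)+\rho(\theta).\tag{4}$$

Given $\theta$, draw $Y'_s\sim P_{\theta,\alpha_s}$ independently for $s\le L$, and set $\chi=(\alpha,Y'_{1:L})$. A deterministic algorithm has at most $m^L$ possible action sequences, so $H(\chi)\le2L\log m$.

Let $B(y)$ be the sequence of actions the algorithm takes when fed the outcomes $y$. Its $s$th entry depends only on $y_{<s}$. We have

$$\mathbb P(B(Y')=\alpha\mid\theta)=\sum_{y:B(y)=\alpha}\ \prod_sP_{\theta,\alpha_s}(y_s)=1-\rho(\theta).\tag{5}$$

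Fix a belief $\nu$ and put $\zeta=\mathbb E_\nu[\rho(\theta)]+\sqrt{L\iota_\nu/2}$. We claim that if $\zeta<1/2$, then some value of $\alpha$ has $\nu$-probability at least $1-\zeta$.

*A simulated run.* Let $t\in\{0,\dots,L-1\}$ be the largest index for which some $\beta\in\mathcal A^t$ has $\mathbb P_\nu(\alpha_{1:t}=\beta)>1/2$. Write $\bar P_a=\mathbb E_\nu[P_{\theta,a}]$. For $s\le t$, let $W_s=Y'_s$ if $\alpha_{1:s}=\beta_{1:s}$. Otherwise draw $W_s$ independently from $\bar P_{\beta_s}$.

Let $\mathbb Q$ be the law under which $\alpha$ keeps its distribution and the $W_s\sim\bar P_{\beta_s}$ are independent of $\alpha$ and of each other. By the chain rule,

$$D\big(\mathbb P_\nu(\alpha,W_{1:t})\,\|\,\mathbb Q\big)=\sum_{s\le t}\mathbb E_\nu\,D\big(\mathbb P_\nu(W_s\mid\alpha,W_{<s})\,\|\,\bar P_{\beta_s}\big).$$

The $s$th integrand vanishes unless $\alpha_{1:s}=\beta_{1:s}$. On that event it equals $D(\mathbb P_\nu(Y_{\beta_s}\mid\alpha,Y'_{<s})\,\|\,\bar P_{\beta_s})$. So the $s$th term is at most $I_\nu(\alpha,Y'_{<s};Y_{\beta_s})\le\iota_\nu$. By Pinsker's inequality, the two laws are within $\sqrt{L\iota_\nu/2}$ in total variation.

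*Extending the prefix.* For an action sequence of length at least $t+1$, let $\xi(\cdot)$ be its shortest prefix that is not a prefix of $\beta$. Suppose $B(Y')=\alpha$ and $\xi(\alpha)$ has length $i$. Then $W_{<i}=Y'_{<i}$, so $B(W)$ and $\alpha$ agree in their first $i$ entries. Hence $\xi(B(W))=\xi(\alpha)$. By (5),

$$\mathbb Q\big(\xi(B(W))=\xi(\alpha)\big)\ge1-\zeta.$$

The two sides are independent under $\mathbb Q$, so some value of $\xi(\alpha)$ has probability at least $1-\zeta>1/2$. This event meets $\{\alpha_{1:t}=\beta\}$, so the value is an extension of $\beta$ of length $t+1$. Maximality of $t$ forces $t+1=L$, which proves the claim.

*The certificate.* If $\zeta<1/2$, play a uniformly chosen entry of the sequence just found. By (4), its regret is at most $\mathbb E_\nu[R+\rho]+\zeta$. If $\zeta\ge1/2$, every action has regret at most $2\zeta$. In both cases,

$$\min_a\Delta_\nu(a)\le\mathbb E_\nu[R(\theta)+3\rho(\theta)]+\sqrt{2L\,\iota_\nu}.$$

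Now apply Lemma 4. ∎

**Proof of Lemma 6.** All quantities are under $\nu$, and $Y=Y_a$. Consider finite-valued statistics $Z$ drawn from $\theta$, conditionally independently of $Y$ and $\chi$. Let $\Phi^*$ be the infimum over them of

$$\Phi(Z)=H(Y\mid Z)+I(Z;\theta)/\lambda.$$

Choose $Z_0$ with $\Phi(Z_0)\le\Phi^*+1/\lambda$. Let $w$ be its law and $\mathcal Z$ the support of $w$. For $z\in\mathcal Z$, define

$$c_z(y)=-\log\frac{\lambda\,\mathbb P(Y=y\mid Z_0=z)+1/m}{\lambda+1},\qquad G(z\mid P)\propto w(z)\exp\Big(-\lambda\sum_yP(y)c_z(y)\Big).$$

Then $0\le c_z\le b:=\log(2\lambda m)$.

*(i)* Each $e^{-c_z}$ is a distribution on $\mathcal Y$. So every $\mathcal Z$-valued statistic satisfies

$$\Phi(Z)\le\tilde\Phi(Z):=\mathbb E[c_Z(Y)]+\frac1\lambda\,\mathbb E\,D\big(\mathbb P(Z\mid\theta)\,\|\,w\big).$$

Also $\tilde\Phi(Z_0)\le\Phi(Z_0)+\log(1+1/\lambda)\le\Phi^*+2/\lambda$.

Up to a term that does not depend on $Z$, the quantity $\lambda\tilde\Phi(Z)$ equals $\mathbb E\,D(\mathbb P(Z\mid\theta)\,\|\,G(\cdot\mid P_{\theta,a}))$. Hence the statistic $Z$ in the lemma minimizes $\tilde\Phi$, and $\Phi(Z)\le\Phi^*+2/\lambda$.

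If $\chi$ is finite-valued, the pair $(Z,\chi)$ is a finite-valued statistic of $\theta$ that is conditionally independent of $Y$. So $\Phi((Z,\chi))\ge\Phi^*$, and

$$-\frac2\lambda\le\Phi((Z,\chi))-\Phi(Z)=-I(\chi;Y\mid Z)+\frac{I(\chi;\theta\mid Z)}\lambda.$$

Conditional independence gives $I(\chi;\theta\mid Z)\le I(\chi;\theta)$. Since $I(\chi;Y)\le I(\chi;Z)+I(\chi;Y\mid Z)$, claim (i) follows. For a general target, apply this to its finite quantizations and take the supremum.

*(ii)* Put $x_z=\sum_y(P(y)-\hat P(y))c_z(y)$. Then $\mathbb E[x_z]=0$, and Hoeffding's lemma gives $\mathbb E[e^{\lambda x_z}]\le e^{\lambda^2b^2/(8N)}$. Moreover,

$$D\big(G(\cdot\mid P)\,\|\,G(\cdot\mid\hat P)\big)=-\lambda\sum_zG(z\mid P)x_z+\log\sum_zG(z\mid P)e^{\lambda x_z}.$$

By Jensen's inequality the mean is at most $\lambda^2b^2/(8N)$. The Pinsker and Jensen inequalities give (ii). ∎

**Proof of Lemma 7.** Define an *ideal run* that uses the same seed but replaces $\hat P_j$ by $P_{\theta,A_j}$. It depends only on $\theta$ and the seed.

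In the ideal run, $\nu_j$ is the conditional law of $\theta$ given $(A_i,Z_i)_{i<j}$. The target is independent of the run given $\theta$. The chain rule therefore gives

$$\sum_j\mathbb E\,I_{\nu_j}(\chi;A_j,Z_j)\le I(\chi;\theta),\qquad \mathbb E\,I_{\nu_j}(\chi;\theta)\le I(\chi;\theta).$$

Summing Lemma 6(i) with $\lambda=J$, we obtain

$$\sum_j\mathbb E\,I_{\nu_j}(\chi;A_j,Y_{A_j})\le2\big(1+I(\chi;\theta)\big).$$

By (2), Jensen and Cauchy–Schwarz, the ideal run has average regret at most $\sqrt{2K/J}+\epsilon\le2\epsilon$.

Now fix $\theta$. Draw $N$ outcomes in advance for every stage and action, independently of the seed. The real run can first leave the ideal run at stage $j$ only if

$$\sigma_j\big(G_j(\cdot\mid\hat P_j)\big)\ne\sigma_j\big(G_j(\cdot\mid P_{\theta,A_j})\big),$$

where $G_j$ and $A_j$ are those of the ideal run and $\hat P_j$ uses the outcomes drawn for $(j,A_j)$. By Lemmas 1 and 6(ii), this has probability at most $J\log(2Jm)/(2\sqrt N)$.

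A union bound over the $J$ stages shows that the real run follows the ideal one with probability at least $1-\rho/2$. Two real runs with the same seed share their ideal run. Both claims follow. ∎

**Proof of Corollary 8.** There are finitely many deterministic algorithms for $JN$ periods, and a seed is a distribution over them. In each environment, both the regret and the probability that two runs disagree are linear in this distribution.

The distributions that are $\rho$-replicable in every environment thus form a compact convex set. By Lemma 7, for each finitely supported prior this set has a member with average regret at most $2\epsilon+\rho$. The minimax theorem for a bilinear payoff with one compact convex side gives one member that works for all such priors, including point masses. ∎

## B Bandits

**Proof of Theorem 9.**

*A comparison tree.* Take an algorithm attaining $L=T(\epsilon)$. Identify $\mathcal Y$ with $\{1,\dots,m\}$, and let $F_\theta(a,y)=P_{\theta,a}(\{1,\dots,y\})$. Simulate the outcome of period $\ell$ as

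$$1+\#\{y<m:F_\theta(A_\ell,y)<U_\ell\},$$

where the $U_\ell$ are independent and uniform on $[0,1]$. A run makes $k=L(m-1)$ comparisons. Let $D_i$ be the margin $|F_\theta(A_\ell,y)-U_\ell|$ of the $i$th one.

Since $U_\ell$ is independent of $(\theta,A_\ell)$, we have $\mathbb P(D_i\le x)\le2x$. Hence $\mathbb E\min\{1/D_i,C\}\le1+2\log C$ for $C\ge1$. By Markov's inequality,

$$\mathbb P\Big(\sum_i1/D_i>C\Big)\le\frac{k(1+2\log C)}C\le\epsilon$$

for some $C=O((k/\epsilon)\log(k/\epsilon))$.

Once the seed and $U$ are fixed, the action sequence is a function $\alpha(\theta)$. Call $\theta$ *good* if $\sum_i1/D_i\le C$. Fix the seed and $U$ so that

$$\eta(\theta)=\bar\Delta_\theta(\alpha(\theta))+\mathbf 1\{\theta\text{ is not good}\}$$

has prior mean at most $2\epsilon$.

The simulation is now a binary tree. An internal node $v$ has an associated function $f_v(\theta)=F_\theta(a_v,y_v)-u_v$. The run moves to the child $v1$ if $f_v(\theta)\ge0$, and to $v0$ otherwise. The leaf determines $\alpha(\theta)$.

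*The target.* Define a random node $V$. If $\theta$ is good, then for each internal node $v$ on its path, $V$ equals the child taken at $v$ with probability $1/(C|f_v(\theta)|)$. In all remaining cases $V=\bot$.

Let $h$ be an independent uniformly random map from the nodes and $\bot$ to $\{1,\dots,M\}$, where $M=\lceil C^2/\epsilon^2\rceil$. Set $\chi=(h,h(V))$. Then $I(\chi;\theta)\le\log M$.

*Uncertainty about the leaf.* Fix a belief $\nu$. For a node $u$, let $q_u$ be the probability that $\theta$ is good and its path visits $u$, and let $Q_u=\mathbb P_\nu(V=u)$. For a child $u$ of $v$, put

$$x_u=\mathrm{Cov}_\nu\big(\mathbf 1\{V=u\},\ \mathbf 1\{Y_{a_v}\le y_v\}\big).$$

Let $\kappa=\max_ux_u^2/Q_u$, with $0/0=0$. The definition of $V$ gives

$$x_{v1}=\frac{q_{v1}}C-Q_{v1}\,\mathbb E_\nu f_v,\qquad x_{v0}=-\frac{q_{v0}}C-Q_{v0}\,\mathbb E_\nu f_v.$$

If $q_{v0}q_{v1}>0$, the AM–GM and Cauchy–Schwarz inequalities yield

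$$\frac{4q_{v0}q_{v1}}{C^2Q_{v0}Q_{v1}}\le\Big(\frac{x_{v1}}{Q_{v1}}-\frac{x_{v0}}{Q_{v0}}\Big)^2\le2\kappa\,\frac{Q_{v0}+Q_{v1}}{Q_{v0}Q_{v1}}.$$

Thus $2q_{v0}q_{v1}\le C^2\kappa\,(Q_{v0}+Q_{v1})$ at every internal node.

Let $g=\nu(\text{good})$, and let $q_*$ be the largest $q_u$ at a leaf. Summing over $v$ and using $\sum_uQ_u\le1$,

$$(g-q_*)^2\le g^2-\sum_{\text{leaves }u}q_u^2=2\sum_vq_{v0}q_{v1}\le C^2\kappa.$$

Playing a uniformly chosen action from the sequence of that leaf shows that

$$\min_a\Delta_\nu(a)\le\mathbb E_\nu[\eta(\theta)]+C\sqrt\kappa.\tag{6}$$

*Information.* Let $u$ attain $\kappa$, and let $v$ be its parent. If $Q_u<1/M$, then $\kappa\le1/M$ because $|x_u|\le Q_u$.

Otherwise consider the event $\mathcal E=\{h(V)=h(u)\}$, which is determined by $\chi$. Its probability is at most $2Q_u$. Its covariance with $\mathbf 1\{Y_{a_v}\le y_v\}$ is $(1-1/M)x_u$. Pinsker's inequality, applied to the outcome conditioned on $\mathcal E$, gives

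$$\iota_\nu\ge\frac{2(1-1/M)^2x_u^2}{\mathbb P_\nu(\mathcal E)}\ge\frac\kappa4.$$

In both cases $C\sqrt\kappa\le2C\sqrt{\iota_\nu}+\epsilon$. By (6) and Lemma 4, there is a certificate with tolerance $4\epsilon$ and cost at most $4C^2(1+\log M)/\epsilon$. ∎

**Proof of Theorem 10.**

*The bandit.* Let $\theta=(p,s)$. Here $p$ is uniform on $[1/4,3/4]^n$, and $s=(s_x)_{x\in\{0,1\}^n}$ consists of independent fair bits. Say that $x$ *fits* $p$ if $p_i\le5/8$ whenever $x_i=0$, and $p_i\ge3/8$ whenever $x_i=1$.

Coin $i$ pays a Bernoulli reward with mean $p_i$. For a string $x$ and a bit $b$, the arm $(x,b)$ pays $\mathbf 1\{b=s_x\}$ if $x$ fits $p$, and a fresh fair bit otherwise. The optimal mean is one.

Flipping each coin $O(\log(n/\epsilon))$ times finds a fitting $x$ with probability at least $1-\epsilon/2$. One more pull reveals $s_x$. This proves the bound on $T(\epsilon)$.

*A procedure derived from a certificate.* Take a certificate with tolerance $1/32$ and cost $K$. Put $\iota=1/(64\Gamma^2)$ and $N=n+\lceil256K\rceil$. While some coin has information gain at least $\iota$ under the posterior, flip the first such coin, stopping after at most $N$ flips. Let $\nu$ be the final posterior. Let $X$ be the string of the most informative arm $(x,b)$ under $\nu$.

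By the chain rule, the expected number of flips is at most $I(\chi;\theta)/\iota\le64K$. So with probability at least $3/4$, no coin has gain $\iota$ or more under $\nu$. By Markov's inequality, $\mathbb E_\nu[\eta]\le1/8$ with probability at least $3/4$.

Every action has regret at least $1/4$ under $\nu$. When both events hold, (2) therefore forces an arm with string $X$ to have gain at least $\iota$.

Let $w_x(p)$ be the mutual information between $\chi$ and $s_x$ conditioned on the value $p$, if $x$ fits $p$, and zero otherwise. Then $w_x\le1$, and (1) gives $\mathbb E\sum_xw_x(p)\le K$. Under $\nu$, the outcome of $(x,b)$ is independent of $p$, so

$$I_\nu(\chi;Y_{(x,b)})\le I_\nu(\chi;Y_{(x,b)}\mid p)=\mathbb E_\nu[w_x(p)].$$

With $g_x(p)=\mathbb P(X=x\mid p)$, we conclude that

$$\mathbb E\sum_xg_x(p)w_x(p)\ge\frac\iota2\ge\frac1{128K}.$$

Put $\gamma=1/(256K^2)$ and $S_x=\{p:x\text{ fits }p,\ g_x(p)\ge\gamma\}$. Terms with $g_x(p)<\gamma$ contribute at most $1/(256K)$. Hence

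$$\sum_x\mathbb P(p\in S_x)\ge\frac1{256K}\ge\gamma.\tag{7}$$

*A volume argument.* Let $\delta=n/(12N)\le1/12$. Suppose $p$ and $p'$ lie in the cube and $\|p-p'\|_\infty\le\delta$. Each flip has chi-squared divergence at most $6\delta^2$. So the likelihood ratio of $p$ to $p'$ for the whole procedure has second moment at most $e^{6N\delta^2}$ under $p'$. By Cauchy–Schwarz,

$$g_x(p')\ge g_x(p)^2e^{-6N\delta^2}.\tag{8}$$

Let $S'_x$ be the Minkowski sum of $S_x$ and the box whose $i$th side is $[0,\delta]$ if $x_i=0$ and $[-\delta,0]$ otherwise. Since $x$ fits every point of $S_x$, the set $S'_x$ stays in the cube. The set $S_x$ is compact, because $g_x$ is a polynomial. If it is nonempty, the Brunn–Minkowski inequality and $\mathrm{vol}(S_x)^{1/n}\le1/2$ give

$$\mathrm{vol}(S'_x)\ge\big(\mathrm{vol}(S_x)^{1/n}+\delta\big)^n\ge e^{n\delta}\,\mathrm{vol}(S_x).$$

Combining this with (7) and (8),

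$$1=\mathbb E\sum_xg_x(p)\ge\gamma^3e^{n\delta-6N\delta^2}=\gamma^3e^{n^2/(24N)}.$$

So $n^2\le72\,(n+\lceil256K\rceil)\log(256K^2)$, which implies $K=\Omega(n^2/\log n)$. ∎

## C Low-rank MDPs

**Proof of Proposition 11.** Actions are deterministic Markov policies. Write $\mu_\theta$ for an optimal policy of $\theta$, and $P^\theta_t(s,u)$ for its transition distributions. For a step $t$ and control $u$, define

$$B^\theta_{t,u}(\mu,\theta')=\mathbb E_{\theta,\mu}\Big[\mathrm{TV}\big(P^\theta_t(s_t,u),P^{\theta'}_t(s_t,u)\big)\Big].$$

Fix $\nu$ and draw $\theta,\theta',\theta''$ from it independently. Since $\theta$ and $\theta'$ have the same law, coupling trajectories step by step gives

$$\min_\mu\Delta_\nu(\mu)\le\mathbb E\big[\bar r_{\theta'}(\mu_{\theta'})-\bar r_\theta(\mu_{\theta'})\big]\le\sum_{t,u}\mathbb E\,B^\theta_{t,u}(\mu_{\theta'},\theta').$$

For fixed $\theta$, the distributions of $s_t$ under all policies span a space of dimension at most $d$. So the matrix with entries $\sqrt{\nu(\theta'')\nu(\theta')}\,B^\theta_{t,u}(\mu_{\theta''},\theta')$ has rank at most $d$. Its trace is at most $\sqrt d$ times its Frobenius norm. Averaging over $\theta$,

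$$\mathbb E\,B^\theta_{t,u}(\mu_{\theta'},\theta')\le\sqrt{d\,\mathbb E\big[B^\theta_{t,u}(\mu_{\theta''},\theta')^2\big]}.$$

Fix a policy $\mu$, and let $\tilde\mu$ follow $\mu$ except that it uses $u$ at step $t$. The triangle inequality, applied to the laws of $(s_t,s_{t+1})$, gives $B^\theta_{t,u}(\mu,\theta')\le2\,\mathrm{TV}(P_{\theta,\tilde\mu},P_{\theta',\tilde\mu})$. Comparing both trajectory laws with their mean under $\nu$ and using Pinsker's inequality gives $\mathbb E[B^\theta_{t,u}(\mu,\theta')^2]\le8\iota_\nu$.

Hence $\min_\mu\Delta_\nu(\mu)\le\tau|\mathcal U|\sqrt{8d\,\iota_\nu}$. Apply Lemma 4 with $\eta=0$, and use $H(\theta)\le\log|\Theta|$. ∎

## D General MDPs

**Proof of Proposition 12.** Asking once and then repeating the revealed pair has total regret one.

Under the prior, (1) gives, for every target,

$$I(\chi;Y_{\rm ask})=2^{-k}\sum_xI(\chi;F(x))\le2^{-k}I(\chi;F).\tag{9}$$

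An answer succeeds with probability $2^{-k}$, so its outcome has entropy at most $(k+1)2^{-k}$. Every action therefore has information gain at most $(k+1)2^{-k}(1+I(\chi;F))$.

Every action also has regret at least $1/2$. With tolerance $1/4$, inequality (2) at the prior requires a gain of at least $1/(16\Gamma^2)$. The bound on the cost follows. ∎

**Proof of Proposition 13.** Call a correct answer or a revealing lottery a *success*. As long as the agent has neither asked nor succeeded, the values $F(x)$ are independent under the posterior. Each is uniform on the values not yet tried for $x$.

So (9) holds under that posterior for every target, and its right side is exactly the information gain of the lottery. The lottery has regret $1/2$, while asking has regret one. A myopic algorithm therefore never asks before its first success.

For $L\le2^{k-3}$, the probability of a success within $L$ periods is at most $L/(2^k-L)\le1/7$. Without a success, every period has regret at least $1/2$. The Bayesian regret is thus at least $3L/7\ge L/3$. Asking once still gives total regret one. ∎
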